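# Learning to Stabilize Linear Systems from Rich Observations on a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear control from rich observations (Mhammedi et al., 2020), where an unknown member of a decoder class $\mathcal F$ maps each observation to the state of an unknown linear system. The guarantee proved there needs a stable system, repeated resets and observed costs. We determine how the cost of stabilization depends on $|\mathcal F|$ when none of these is available.

For every controllable system, we give a randomized controller whose expected quadratic cost over $T$ steps of one trajectory is $O(T)+\exp(O(\sqrt{\log|\mathcal F|}))$, with constants independent of $T$ and $|\mathcal F|$. We prove a matching $\exp(\Omega(\sqrt{\log|\mathcal F|}))$ lower bound, and we show that deterministic controllers must pay $|\mathcal F|^{\Omega(1)}$. Our main tool is an inverse kinematics argument for pairs of observations that did not occur consecutively. It shows that random inputs either eliminate almost all remaining decoders or yield a short list of forecasts of the state.

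## 1 Introduction

Many controllers never see the state of the system they control. They see images or other high-dimensional measurements, and must learn to interpret them. Mhammedi et al. (2020) formalized this problem for linear dynamics. They showed that a near-optimal policy can be learned from a number of episodes proportional to $\log|\mathcal F|$, where $\mathcal F$ is a class containing the correct decoder.

Their result assumes an open-loop stable system, a restriction they leave for future work. It also allows the learner to restart the system. Without stability or resets, errors made while learning compound. The state grows geometrically, and it moves into regions where the decoders have never been tested.

Stabilization on a single trajectory is well studied when the state is visible (Faradonbeh et al., 2019; Chen and Hazan, 2021; Hu et al., 2022). With rich observations, a natural approach is to let the decoders vote. Voting makes $O(\log|\mathcal F|)$ mistakes, but each mistake can multiply the state by a constant. The resulting cost is polynomial in $|\mathcal F|$, and hence exponential in the description length of a decoder. This raises the question:

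> *How large must the state become while a learner stabilizes an unknown system from rich observations, without resets, state labels or cost feedback?*

### 1.1 Our Contribution

The answer is $\exp(\Theta(\sqrt{\log|\mathcal F|}))$. This grows faster than every polynomial in $\log|\mathcal F|$ and slower than every positive power of $|\mathcal F|$.

In Section 3, we build a procedure that shrinks a large state without any previously learned decoder. It has three components:

1. *Calibration* identifies the dynamics from rough estimates of the norm of the state.
2. *Inverse kinematics on unobserved transitions* produces a short list of linear equations, one of which the state nearly satisfies.
3. *Forecast search* turns these equations into forecasts and finds an accurate one.

In Section 4, we combine this procedure with voting and prove the upper bound. The class size enters only through an additive term, and the disturbances need not be Gaussian or bounded. In Section 5, we prove the matching lower bound and show that randomization is necessary.

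Our bounds are tight in $|\mathcal F|$ up to the constant in the exponent. We do not optimize the dependence on the system, and we do not claim sublinear regret against the optimal linear controller.

### 1.2 Related Works

**Control from Rich Observations.** The closest work is Mhammedi et al. (2020), from which we take the observation model and the decodability, growth and controllability assumptions. Dean et al. (2020) and Dean and Recht (2021) learn perception maps from labeled data. Song et al. (2024) treat Lipschitz latent dynamics in the episodic setting.

Predicting one's own random actions from observations is an established way to learn latent states (Mhammedi et al., 2020, 2023; Efroni et al., 2022) and latent rewards (Zhang et al., 2024). We use this technique, but apply the predictors to pairs of observations for which no action was recorded.

**Learning to Stabilize.** With observed states, Chen and Hazan (2021) identify a system using geometrically growing inputs, and prove that a cost exponential in the dimension is unavoidable. Our calibration uses inputs of this kind. Li et al. (2023) switch among finitely many black-box controllers, with a cost exponential in the number of destabilizing candidates.

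Our voting step is a variant of weighted majority (Littlestone and Warmuth, 1994). Our search uses a separator argument standard for doubling metrics (Har-Peled and Mendel, 2006). Our lower bound combines the reasoning behind data-rate theorems (Nair and Evans, 2004) with polynomial hashing (Wegman and Carter, 1981). We know of no earlier characterization of the dependence on $|\mathcal F|$ in our setting.

## 2 Preliminaries

**Learning Protocol.** The state $x_t\in\mathbb R^d$ and the input $u_t\in\mathbb R^m$ satisfy
$$x_0=w_{-1},\qquad x_{t+1}=Ax_t+Bu_t+w_t .$$
At time $t$, the learner receives an observation $y_t\sim q(\cdot\mid x_t)$, drawn afresh given $x_t$, and then chooses $u_t$. It receives nothing else, and the system is never reset. The matrices $A,B$ and the kernel $q$ are unknown.

The disturbances $(w_t)_{t\ge-1}$ form an arbitrary sequence fixed in advance. By conditioning, this covers random disturbances that are independent of the randomness of the learner and of the emissions.

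**Realizability.** The learner is given a finite class $\mathcal F$ of maps from observations to $\mathbb R^d$, with $|\mathcal F|\ge2$.

**Assumption 2.1 (Decodability).** Some $f^\star\in\mathcal F$ satisfies $f^\star(y)=x$ for every $x$ and every $y$ in the support of $q(\cdot\mid x)$.

**Assumption 2.2 (Growth).** For a known $L\ge1$, we have $\|f(y)\|\le L\max\{1,\|f^\star(y)\|\}$ for all $f\in\mathcal F$ and all $y$.

The learner can therefore compute the *gauge* $g_t=\max\{1,\max_{f\in\mathcal F}\|f(y_t)\|\}$, which satisfies
$$\|x_t\|\le g_t\le L\max\{1,\|x_t\|\}.\tag{1}$$

**Controllability.** We allow $A$ to be unstable. Below, $\sigma_{\min}$ denotes the $d$-th singular value.

**Assumption 2.3.** For known $\kappa,\Psi\ge1$, we have $\|A\|,\|B\|\le\Psi$ and $\sigma_{\min}([A^{\kappa-1}B,\dots,AB,B])\ge1/\Psi$.

We describe the algorithm for $\kappa=1$. Appendix B.3 reduces the general case to this one.

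**Goal.** The learner wants to keep the unobserved costs $c_t=\|x_t\|^2+\|u_t\|^2$ small. We measure unusually large disturbances by
$$W=\sum_{t\ge-1}\|w_t\|^4\,\mathbf 1\{\|w_t\|>\Psi\}.$$

**Other Notations.** Norms are Euclidean or operator norms. A *constant* depends only on $(d,m,\kappa,\Psi,L)$, and $C$ denotes a constant whose value may change between occurrences. Nets are subsets of the set they cover and have minimum cardinality.

## 3 Recovering from a Large State

This section builds a procedure $\mathsf{Rescue}$ that halves a large gauge with high probability. It uses a block length $b\ge2$ and an integer $k$ of order $\sqrt{\log|\mathcal F|}$. We write $n=kb$.

No constant in this section depends on $b$. The state may grow by a factor $e^{Cn}$ during the procedure, while the failure probability will be at most $e^{Cn}b^{-n}$. Choosing $b$ last will therefore control the expected cost.

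### 3.1 Step 1: Calibration

We first choose $d$ input coordinates, represented by a matrix $E\in\mathbb R^{m\times d}$ whose columns are distinct standard basis vectors. If $BE$ is invertible and $u_t=Ea_t$, then $z_t=(BE)^{-1}x_t$ satisfies
$$z_{t+1}=Mz_t+a_t+(BE)^{-1}w_t,\qquad M=(BE)^{-1}ABE .$$
The gauge alone suffices to find $E$ and to estimate $M$.

**Lemma 3.1.** There is a constant $\Gamma\ge2$ and a deterministic procedure $\mathsf{Calibrate}(R,\eta)$, for $R\ge1$ and $0<\eta\le1/2$, with the following properties. It always lasts at most $C\log(1/\eta)$ steps, uses inputs of norm at most $\eta^{-C}R$, and returns $(E,\widehat M)$ with $\|\widehat M\|\le\Gamma$. If its starting state and its disturbances have norm at most $R$, then
$$\|\widehat M-M\|\le\eta,\qquad \|M\|,\ L\|BE\|,\ \|(BE)^{-1}\|,\ L\ \le\Gamma .\tag{2}$$

All proofs for this section are in Appendix A. Together, (1) and (2) give
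$$\|z_t\|/\Gamma\le g_t\le\Gamma\max\{1,\|z_t\|\}.\tag{3}$$

### 3.2 Step 2: Inverse Kinematics on Unobserved Transitions

Steps 2 and 3 form a procedure $\mathsf{Contract}(R)$, which is called when the gauge is at most $R$. We count time from the start of the call.

The procedure chooses *targets* $v_1,v_2,\dots\in\mathbb R^d$, sets $v_0=0$, and plays $a_t=v_{t+1}-\widehat Mv_t$. Then
$$z_t=v_t+\xi_t,\qquad \xi_0=z_0,\qquad \xi_{t+1}=\widehat M\xi_t+\widehat w_t,\tag{4}$$
where $\widehat w_t=(M-\widehat M)z_t+(BE)^{-1}w_t$. The task is to forecast the unknown offset $\xi_t$ and cancel it.

To decode $z_t$, we use the class $\mathcal H$ of maps $y\mapsto Pf(y)$, where $f\in\mathcal F$ and $P$ ranges over an $\eta$-net of $\{P\in\mathbb R^{d\times d}:\|P\|\le\Gamma\}$. Let $h^\star\in\mathcal H$ combine $f^\star$ with a net point nearest to $(BE)^{-1}$. Our parameter choices will ensure, for a tolerance $\sigma\le R$, that throughout the call
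$$\|\widehat w_t\|\le\sigma,\qquad\|h^\star(y_t)-z_t\|\le\sigma.\tag{5}$$

Each $h\in\mathcal H$ has an *inverse model*
$$I_h(y,y')=h(y')-\widehat Mh(y),$$
its prediction of the input that leads from $y$ to $y'$. Set $\tau=3\Gamma\sigma$ and $r=(2\Gamma)^{2n+1}R$.

The procedure draws $v_1,\dots,v_{2n}$ independently and uniformly from $[-r,r]^d$. It splits the times $1,\dots,2n$ into $2k$ consecutive blocks of length $b$. Starting from $V_1=\mathcal H$, it processes block $l$ as follows.

1. **List.** For distinct times $s,t$ in the block, call $\beta\in\mathbb R^d$ *popular* if at least $e^{-k}|V_l|$ decoders $h\in V_l$ satisfy $\|I_h(y_s,y_t)-\beta\|\le2\tau$. Let $\mathcal L_{s,t}$ be a maximal set of popular vectors with pairwise distances greater than $4\tau$. If $V_l$ is empty, let $\mathcal L_{s,t}$ be empty.
2. **Record.** For each such pair with $t\ne s+1$ and each $\beta\in\mathcal L_{s,t}$, put $\alpha=\beta-v_t+\widehat Mv_s$. Record the *clue* $(s+1,t,\alpha)$ if $t>s+1$, and the clue $(t,s+1,-\alpha)$ if $t<s$.
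3. **Eliminate.** Let $V_{l+1}$ contain those $h\in V_l$ for which $\|I_h(y_t,y_{t+1})-a_t\|\le\tau$ whenever $t$ and $t+1$ both lie in the block.

A clue $(i,j,\alpha)$ is a guess that $(\widehat M^j-\widehat M^i)z_0\approx\alpha$, where $1\le i<j\le2n+1$.

**Lemma 3.2.** At most $2kb^2e^k$ clues are recorded. Suppose that $|\mathcal H|\le e^{k^2}$, that (2) holds, and that (5) holds surely. Then, with probability at least $1-(2^{d+2}e/b)^n$, some clue satisfies
$$\|(\widehat M^j-\widehat M^i)z_0-\alpha\|\le16\Gamma(2\Gamma)^{2n}\sigma.\tag{6}$$

This lemma is the source of the square root. Fewer than $k$ blocks can shrink $V_l$ by more than a factor $e^k$. In every other block, the correct input is popular for all consecutive pairs.

Those pairs say nothing about the offset, because it cancels from $z_{t+1}-\widehat Mz_t$. However, the observations in a block are nearly exchangeable, so it is unlikely that the correct value is popular *only* for consecutive pairs. For any other pair, the offset terms involve two different powers of $\widehat M$, which gives (6).

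### 3.3 Step 3: Forecast Search

A clue need not determine $z_0$, since $\widehat M^j-\widehat M^i$ can be singular. It does, however, keep the error of a rough guess from growing.

Discard clues with $\|\alpha\|>3\Gamma^{2n+2}R$. Set $\Delta=R/(8\Gamma^{2n+1})$. For each remaining clue $(i,j,\alpha)$ and each $\zeta$ in a $\Delta$-net of $\{\|\zeta\|\le\Gamma R\}$, define a *forecast* $p=(p_t)_{t\ge0}$ by
$$p_t=\begin{cases}\widehat M^t\zeta,&t<j,\\ p_{t-(j-i)}+\widehat M^{t-j}\alpha,&t\ge j.\end{cases}\tag{7}$$
If we choose the target $v_t=-p_t$, the gauge reveals the approximate distance from $p_t$ to $\xi_t$. The next lemma says which forecast to try.

**Lemma 3.3.** Let $\lambda\ge1$. Every nonempty finite multiset $\mathcal P\subset\mathbb R^d$ has an element $p$ such that each annulus $\{x:a\le\|x-p\|\le\lambda a\}$, with $a>0$, misses at least a fraction $\frac12(4\lambda+1)^{-d}$ of $\mathcal P$.

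For $t=2n+1,2n+2,\dots$, the procedure does the following.

1. If no forecast remains, stop with *failure*.
2. Apply Lemma 3.3 with $\lambda=4\Gamma^2$ to the time-$t$ values of the remaining forecasts. Let $p_t$ be the selected value, and use the target $v_t=-p_t$.
3. If $g_t\le R/2$, stop with *success*. Otherwise keep only the forecasts $p'$ with $g_t/(2\Gamma)\le\|p'_t-p_t\|\le2\Gamma g_t$.

**Lemma 3.4.** There are positive integer constants $C_1,\dots,C_4$ such that the following holds for every $b\ge2$, with
$$k=\big\lceil\sqrt{\log|\mathcal F|}\big\rceil+C_4b,\qquad \sigma=e^{-C_2n}R,\qquad\eta=e^{-C_3n}.$$
$\mathsf{Contract}(R)$ always lasts at most $C_1n$ steps and uses inputs of norm at most $e^{C_1n}R$. If (2) holds, $R\ge2\Gamma$, and the next $C_1n$ disturbances have norm at most $\eta R$, then it succeeds with probability at least $1-(2^{d+2}e/b)^n$.

We can now define $\mathsf{Rescue}$. Let $R$ be the current gauge. Run $\mathsf{Calibrate}(R,\eta)$, and then call $\mathsf{Contract}$ repeatedly, each time with the current gauge as its argument. Stop when the gauge is at most $R/2$, when a call fails, or after $C_5n$ calls, for a sufficiently large integer constant $C_5$.

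**Lemma 3.5.** For every sufficiently large integer constant $C_\star$, the following holds for all $b\ge 2$, with $\Lambda=2^{C_\star n}$. Suppose $\mathsf{Rescue}$ starts with gauge $R\ge4\Gamma$, and let $\omega$ be the largest norm among the next $\Lambda$ disturbances.

1. The call lasts at most $\Lambda$ steps. All its state norms, input norms and gauges, including the final gauge, are at most $\Lambda(R+\omega)$.
2. If $\omega\le R/\Lambda$, then conditionally on the past, the final gauge exceeds $R/2$ with probability at most $\Lambda b^{-n}$.

## 4 Online Stabilization

$\mathsf{Rescue}$ is expensive, so we use it only when the gauge is very large. At moderate scales we let the decoders vote.

Set $R_0=4L\Psi$ and $R_2=L\Psi(R_0+1)$. Fix $C_\star$ as in Lemma 3.5 with $2^{C_\star}\ge\max\{R_2,4\Gamma\}$, and then set
$$b=2^{4C_\star+6},\qquad R_1=8\Psi\Lambda^8,\qquad\varepsilon=1/(8L\Psi).$$
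Let $\mathcal K$ be an $\varepsilon$-net of $\{K\in\mathbb R^{m\times d}:\|K\|\le\Psi^2\}$, and let $\mathcal U$ be an $\varepsilon$-net of $\{u\in\mathbb R^m:\|u\|\le\Psi^2\}$.

An *expert* is a pair $(K,f)\in\mathcal K\times\mathcal F$. It *backs* an input $u$ at time $t$ if $\|Kf(y_t)-u\|\le\varepsilon g_t$. Each expert has a separate weight, initially $1$, for every scale $j\in\mathbb N$.

> **Algorithm 1: Stabilization from Rich Observations**
>
> Repeat the following, where $t$ is the current time.
>
> 1. If $g_t\le R_0$, play $u_t=0$.
> 2. If $R_0<g_t\le R_1$, let $j=\lceil\log_2g_t\rceil$. Play the input in $g_t\,\mathcal U$ whose backers have the largest total weight at scale $j$. If $g_{t+1}>g_t/2$, call $t$ a *mistake* and halve those backers' weights at scale $j$.
> 3. If $g_t>R_1$, run $\mathsf{Rescue}$.

**Lemma 4.1.** Surely, $\sum_{t\text{ a mistake}}g_t^3\le C(R_1^3\log|\mathcal F|+W)$.

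Our main result follows by combining Lemmas 3.5 and 4.1.

**Theorem 4.2.** Under Assumptions 2.1–2.3, there is a constant $C$, depending only on $(d,m,\kappa,\Psi,L)$, such that Algorithm 1 guarantees
$$\mathbb E\sum_{t\ge0}(c_t-C)_+\le\exp\!\big(C\sqrt{\log|\mathcal F|}\big)+CW .$$
In particular:

1. If $\|w_t\|\le\Psi$ for all $t\ge-1$, then
$$\mathbb E\sup_{t\ge0}\|x_t\|^2\le C+\exp\!\big(C\sqrt{\log|\mathcal F|}\big).$$
2. If the disturbances are random with $\mathbb E\|w_t\|^4\le\nu$ for all $t\ge-1$, then for every $T$,
$$\mathbb E\sum_{t<T}c_t\le C(1+\nu)T+\exp\!\big(C\sqrt{\log|\mathcal F|}\big).$$

The second statement covers Gaussian noise. It shows that the long-run average cost is bounded independently of $|\mathcal F|$. The algorithm needs neither $T$ nor $\nu$. The proofs are in Appendix B.

## 5 Lower Bounds

Both lower bounds use the known scalar system
$$x_0=0,\qquad x_{t+1}=\rho x_t+u_t+w_t,\qquad\rho=2^{10},\qquad|w_t|\le\rho.\tag{8}$$
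An *instance* for a class $\mathcal F$ consists of a kernel $q$ and a fixed disturbance sequence such that Assumptions 2.1 and 2.2 hold with $L=2$. Assumption 2.3 holds with $\Psi=\rho$, and $W=0$.

**Theorem 5.1.** For every integer $k\ge10$, there is a class with $|\mathcal F|\le2^{k^2}$ such that every learner has an instance on which $\max_{t\le k}|x_t|>2^k$ with probability at least $0.9$.

Thus the term $\exp(C\sqrt{\log|\mathcal F|})$ in Theorem 4.2 is necessary up to the value of $C$, even for guarantees that hold only with constant probability. The next theorem shows that random inputs are also necessary.

**Theorem 5.2.** For every integer $k\ge10$, there is a class with $|\mathcal F|\le2^{10k}$ such that every deterministic learner has an instance on which $|x_k|>2^k\ge|\mathcal F|^{1/10}$.

This is also tight up to the exponent. When $W=0$, voting with one weight vector for all scales and no calls to $\mathsf{Rescue}$ keeps the state below $|\mathcal F|^C$ (Appendix B.1). The lower bounds are proved in Appendix C.

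## 6 Conclusion and Future Works

Stabilizing an unknown linear system from rich observations on one trajectory has a worst-case transient cost of $\exp(\Theta(\sqrt{\log|\mathcal F|}))$ for randomized learners and $|\mathcal F|^{\Theta(1)}$ for deterministic ones.

Several questions remain. Our constant $C$ is doubly exponential in a polynomial of the dimensions, and our algorithm enumerates $\mathcal F$. We do not know the optimal joint dependence on the dimension and $|\mathcal F|$. Our lower bounds also rely on costs being hidden, whereas Mhammedi et al. (2020) reveal them. The upper bound holds in either model.

## Appendix A: Omitted Details in Section 3

We repeatedly use the following consequence of the dynamics. Suppose that, over $N$ steps, the starting state, the inputs and the disturbances have norm at most $X$. Then
$$\text{every state has norm at most }(3\Psi)^NX.\tag{9}$$

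### A.1 Proof of Lemma 3.1

We describe the procedure assuming that the starting state and the disturbances have norm at most $R$. The remaining case is treated at the end.

**A test.** Suppose we know a bound $\varrho\ge R$ on the norm of the current state $x$. The test $(u,u',\theta)$ sets $s=3\Psi^2\varrho/\theta$ and plays $su$ followed by $su'$. It *passes* if the resulting gauge is at most $2Ls\theta$.

The resulting state is $x''=s(ABu+Bu')+A^2x+Aw+w'$, where $w,w'$ are the two disturbances. The last three terms have total norm at most $3\Psi^2\varrho=s\theta$. Writing $D=\|ABu+Bu'\|$, we get
$$s(D-\theta)\le\|x''\|\le s(D+\theta).$$
By (1), the test passes if $D\le\theta$, and passing implies $D\le3L\theta$.

Every test below has $D\le C\theta$, so $\|x''\|\le C'\varrho$ for a constant $C'$. We may therefore run test number $i=0,1,\dots$ with $\varrho=(C')^iR$.

**Choosing $E$.** By the Cauchy–Binet formula, $\sum_E\det(BE)^2=\det(BB^\top)\ge\Psi^{-2d}$, where the sum is over the at most $2^m$ sets of $d$ coordinates. Since $\|BE\|\le\Psi$, some $E$ has $\sigma_{\min}(BE)\ge\gamma_0:=2^{-m}\Psi^{-2d}$.

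Put $\theta=\gamma_0/(4L)$. Run the test $(0,Ev,\theta)$ for every $E$ and every $v$ in a $\theta/(2\Psi)$-net of the unit sphere. Select an $E$ for which no test passes. One exists because $\gamma_0>3L\theta$. The selected $E$ has $\|BEv\|>\theta$ on the net, so $\sigma_{\min}(BE)\ge\gamma_1:=\gamma_0/(8L)$. Hence $\|M\|\le\Psi^2/\gamma_1$.

**Estimating $M$.** For each column $Me_i$, maintain an estimate $\mu$ and a bound $\delta\ge\|\mu-Me_i\|$. Start with $\mu=0$ and $\delta=\Psi^2/\gamma_1$.

To halve $\delta$, put $\theta=\gamma_1\delta/(6L)$. Run the test $(Ee_i,-E\mu',\theta)$ for each $\mu'$ in a $(\theta/\Psi)$-net of the ball of radius $\delta$ about $\mu$. This net has constant size, and
$$D=\|BE(Me_i-\mu')\|\le2\Psi\delta\le C\theta.$$
Some test passes, and every passing $\mu'$ has $\|\mu'-Me_i\|\le3L\theta/\gamma_1=\delta/2$. Replace $\mu$ by such a point. Continue until $\delta\le\eta/d$. This gives (2) for a large enough $\Gamma$.

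**Unconditional bounds.** If no $E$ qualifies, choose one arbitrarily. If no $\mu'$ passes, keep $\mu$ and still halve $\delta$. In all cases there are at most $C\log(1/\eta)$ tests, each with $\theta\ge\eta/C$, and all points $\mu,\mu'$ have norm at most $2\Psi^2/\gamma_1$. The bounds on the duration, the inputs and $\|\widehat M\|$ follow. ∎

### A.2 Proof of Lemma 3.2

The balls of radius $2\tau$ about the elements of $\mathcal L_{s,t}$ are disjoint, so $|\mathcal L_{s,t}|\le e^k$. This bounds the number of clues.

By (5), for all $s,t$,
$$\|I_{h^\star}(y_s,y_t)-(z_t-\widehat Mz_s)\|\le2\Gamma\sigma.\tag{10}$$
Since $z_{t+1}-\widehat Mz_t=a_t+\widehat w_t$, the decoder $h^\star$ belongs to every $V_l$. By (4) and (5),
$$\|\xi_t-\widehat M^tz_0\|\le(2\Gamma)^t\sigma.\tag{11}$$
As $\|z_0\|\le\Gamma R$ and $\sigma\le R$, it follows that $\|\xi_t\|\le r$ for $t\le2n$.

**Comparison with independent observations.** Let $\mathsf Q$ be the law of $y\sim q(\cdot\mid BEz)$ when $z$ is uniform on $[-2r,2r]^d$.

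Condition on everything up to and including $y_t$, where $t<2n$. This determines $\xi_{t+1}$, while $v_{t+1}$ is a fresh draw. Thus $z_{t+1}$ is uniform on $\xi_{t+1}+[-r,r]^d$, which lies inside $[-2r,2r]^d$. The conditional law of $y_{t+1}$ is therefore at most $2^d\mathsf Q$ as a measure.

Iterating, the joint law of the observations in a block, given the past, is at most $2^{db}\mathsf Q^{\otimes b}$.

**Bad blocks.** Call an ordered pair $(s,t)$ of distinct times in block $l$ *readable* if $I_{h^\star}(y_s,y_t)$ is popular for that pair. The set $V_l$ is determined before the block begins. Given the past, readability is therefore one fixed property of $(y_s,y_t)$.

Call the block *bad* if its readable pairs are exactly its $b-1$ consecutive pairs $(t,t+1)$.

For each ordering of the $b$ times, consider the event that the readable pairs form exactly the directed path given by that ordering. These $b!$ events are disjoint, and they have equal probability under $\mathsf Q^{\otimes b}$. Hence, given the past, a block is bad with probability at most $2^{db}/b!\le(2^de/b)^b$.

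By successive conditioning and a union bound,
$$\Pr(\text{at least }k\text{ blocks are bad})\le\binom{2k}{k}(2^de/b)^{kb}\le(2^{d+2}e/b)^n.$$

**A correct clue.** Call block $l$ *shrinking* if $|V_{l+1}|<e^{-k}|V_l|$. There are fewer than $k$ shrinking blocks, because $|\mathcal H|\le e^{k^2}$ and $h^\star$ survives. So, with the claimed probability, some block $l$ is neither shrinking nor bad.

On each consecutive pair of this block, every $h\in V_{l+1}$ predicts within $\tau$ of the input played, and hence within $2\tau$ of the prediction of $h^\star$. Since the block is not shrinking, all its consecutive pairs are readable. Since it is not bad, some pair $(s,t)$ with $t\notin\{s,s+1\}$ is also readable.

By maximality, some $\beta\in\mathcal L_{s,t}$ is within $4\tau$ of $I_{h^\star}(y_s,y_t)$. Combining (4), (10) and (11),
$$\|\beta-v_t+\widehat Mv_s-(\widehat M^t-\widehat M^{s+1})z_0\|\le14\Gamma\sigma+2\Gamma(2\Gamma)^{2n}\sigma.$$
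The clue recorded for $\beta$ therefore satisfies (6). ∎

### A.3 Proof of Lemma 3.3

Let $r_0$ be the smallest radius of a closed ball that is centered at an element of $\mathcal P$ and contains more than half of $\mathcal P$. If $r_0=0$, its center has the required property.

Otherwise, the elements in that ball can be covered by at most $(4\lambda+1)^d$ balls of radius $r_0/(2\lambda)$ centered at elements of $\mathcal P$. One of these, with center $p$, contains at least a fraction $\frac12(4\lambda+1)^{-d}$ of $\mathcal P$.

If $a>r_0/(2\lambda)$, the annulus about $p$ misses this small ball. If $a\le r_0/(2\lambda)$, the annulus lies within distance $r_0/2$ of $p$, so by the choice of $r_0$ it contains at most half of $\mathcal P$. ∎

### A.4 Proof of Lemma 3.4

We fix $C_1,C_2,C_3,C_4$ in this order.

**Duration and inputs.** There are at most $2kb^2e^k(3\Gamma R/\Delta)^d\le e^{Cn}$ forecasts. By Lemma 3.3, each unsuccessful search step removes a constant fraction of them. The call therefore lasts at most $Cn$ steps.

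By (7) and the bound on $\|\alpha\|$, all targets and inputs in these steps have norm at most $e^{Cn}R$. Neither bound depends on $\sigma$ or $\eta$. This fixes $C_1$. Put $N=C_1n$.

**An accurate forecast.** Suppose that (5) holds and that a clue satisfies (6). Pair it with a net point $\zeta$ within $\Delta$ of $z_0$, and call the resulting forecast $p^\star$. For $t\ge j$,
$$\widehat M^tz_0=\widehat M^{t-(j-i)}z_0+\widehat M^{t-j}(\widehat M^j-\widehat M^i)z_0 .$$
Subtract this from (7), unroll the recursion, and apply (11). For all $t\le N$, we obtain
$$\|p^\star_t-\xi_t\|\le\Gamma^{2n}\Delta+N\Gamma^N\cdot16\Gamma(2\Gamma)^{2n}\sigma+(2\Gamma)^N\sigma .$$
The first term equals $R/(8\Gamma)$. Choose $C_2$ so that the other two sum to at most $R/(8\Gamma)$. Then
$$\|p^\star_t-\xi_t\|\le R/(4\Gamma).\tag{12}$$
This clue is not discarded, since $\|\alpha\|\le2\Gamma^{2n+2}R+R$.

**The hypotheses of Lemma 3.2.** By (9) and (2), we surely have $\|x_t\|,\|z_t\|\le e^{Cn}R$ throughout the call. Hence
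$$\|\widehat w_t\|\le\eta e^{Cn}R+\Gamma\eta R,\qquad\|h^\star(y_t)-z_t\|\le\eta e^{Cn}R.$$
Choose $C_3$ so that (5) holds surely.

Next, $|\mathcal H|\le|\mathcal F|(3\Gamma/\eta)^{d^2}\le|\mathcal F|e^{C_4n}$ for a constant $C_4$. Our choice of $k$ gives $k^2\ge\log|\mathcal F|+C_4kb$, so $|\mathcal H|\le e^{k^2}$. By Lemma 3.2, the forecast $p^\star$ exists with the claimed probability.

**The search keeps $p^\star$.** At an unsuccessful step, $g_t>R/2\ge\Gamma$, so (3) gives $g_t/\Gamma\le\|z_t\|\le\Gamma g_t$. Also $z_t=\xi_t-p_t$, and the error in (12) is less than $g_t/(2\Gamma)$. Therefore
$$g_t/(2\Gamma)\le\|p^\star_t-p_t\|\le2\Gamma g_t.$$
The set of forecasts never becomes empty, so the call ends in success. ∎

### A.5 Proof of Lemma 3.5

The call lasts at most $Cn+C_5C_1n^2$ steps. By Lemma 3.1, (9) and (1), all state norms, input norms and gauges during calibration are at most $e^{Cn}(R+\omega)$.

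A further call to $\mathsf{Contract}$ is made only if the previous one halved the gauge. So every call has argument at most $e^{Cn}(R+\omega)$. Lemma 3.4, (9) and (1) then give part 1 for large $C_\star$.

For part 2, take $C_\star$ large enough that $\Lambda\ge2/\eta$. Then $\omega\le R$, so (2) holds. Each call to $\mathsf{Contract}$ has an argument $R'>R/2\ge2\Gamma$ with $\omega\le\eta R'$, so Lemma 3.4 applies to it.

The gauge after calibration is at most $2e^{Cn}R$. For large $C_5$, at most $C_5n$ successful calls bring it to $R/2$ or below. The probability that some call fails is at most $C_5n(2^{d+2}e/b)^n\le\Lambda b^{-n}$. ∎

## Appendix B: Omitted Details in Section 4

### B.1 Proof of Lemma 4.1

Since $\|B^\dagger A\|\le\Psi^2$, some $K^\star\in\mathcal K$ is within $\varepsilon$ of $-B^\dagger A$. Suppose the expert $(K^\star,f^\star)$ backs $u_t$. Using $BB^\dagger=I$,
$$\|x_{t+1}\|\le\Psi\|u_t+B^\dagger Ax_t\|+\|w_t\|\le2\Psi\varepsilon g_t+\|w_t\|=\frac{g_t}{4L}+\|w_t\|.$$
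If $\|w_t\|\le g_t/(4L)$, then (1) and $g_t>R_0$ give $g_{t+1}\le g_t/2$. So this expert's weight is halved only when
$$\|w_t\|>g_t/(4L)>\Psi.\tag{13}$$

Fix any finite time interval starting at $0$. Let $\mathsf m_j$ count the mistakes at scale $j$ in it, and let $\mathsf p_j$ count those at which the weight of $(K^\star,f^\star)$ is halved.

Every expert backs some input in $g_t\,\mathcal U$. Each mistake therefore multiplies the total weight at its scale by at most $1-1/(2|\mathcal U|)$. Thus
$$2^{-\mathsf p_j}\le|\mathcal K||\mathcal F|\,e^{-\mathsf m_j/(2|\mathcal U|)},\qquad\text{and so}\qquad\mathsf m_j\le C(\log|\mathcal F|+\mathsf p_j).$$
Only scales with $2^j\le2R_1$ occur. By (13), each time counted by $\mathsf p_j$ has $8^j\le(8L\|w_t\|)^3\le C\|w_t\|^4$. Therefore
$$\sum_{t\text{ a mistake}}g_t^3\le\sum_j8^j\mathsf m_j\le C(R_1^3\log|\mathcal F|+W).$$
Letting the interval grow proves the lemma. ∎

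For the deterministic algorithm mentioned in Section 5, use one weight vector and vote whenever $g_t>R_0$. If $W=0$, the argument above gives at most $C\log|\mathcal F|$ mistakes in total. Each mistake multiplies the gauge by at most $C$, and every other step halves it or leaves it at most $R_2$. Hence $\sup_tg_t\le|\mathcal F|^C$.

### B.2 Proof of Theorem 4.2 for $\kappa=1$

Assume $W<\infty$. Let $G_i$ be the gauge at the start of iteration $i\ge0$ of Algorithm 1, and put
$$\Phi_i=G_i^3\,\mathbf 1\{G_i>R_2\},\qquad W_t=\|w_t\|^4\,\mathbf 1\{\|w_t\|>\Psi\}.$$
By (1), $\Phi_0\le CW_{-1}$. Consider an iteration $i$ that starts at time $t$.

**Zero input.** Here $G_{i+1}\le L(\Psi R_0+\|w_t\|)$. This is at most $R_2$ if $\|w_t\|\le\Psi$, and at most $C\|w_t\|$ otherwise. So $\Phi_{i+1}\le CW_t$.

**A vote without a mistake.** Here $G_{i+1}\le G_i/2$, so $\Phi_{i+1}\le\Phi_i/8$.

**A mistake.** Here $G_{i+1}\le C(g_t+\|w_t\|)$ and $g_t>\Psi$, so $\Phi_{i+1}\le C(g_t^3+W_t)$.

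**A rescue with $\omega\le G_i/\Lambda$.** We have $G_i>R_1\ge R_2$ and $b^n\ge64\Lambda^4$. Lemma 3.5 gives
$$\mathbb E[\Phi_{i+1}\mid\text{past}]\le G_i^3/8+\Lambda b^{-n}(2\Lambda G_i)^3\le\Phi_i/4 .$$
The total cost during the call is at most $2\Lambda(2\Lambda G_i)^2\le\Phi_i$.

**A rescue with $\omega>G_i/\Lambda$.** All norms and gauges during the call are at most $2\Lambda^2\omega$, and $\omega>8\Psi\Lambda^7$. So both $\Phi_{i+1}$ and the total cost during the call are at most
$$8\Lambda^6\omega^3\le\frac{\omega^4}{\Lambda}\le\frac1\Lambda\sum_{s=t}^{t+\Lambda-1}W_s .$$
Distinct calls start at distinct times, so these bounds sum to at most $W$.

**Combining the cases.** By Lemma 4.1, there are random variables $D_i\ge0$ such that
$$\mathbb E\Phi_{i+1}\le\tfrac14\mathbb E\Phi_i+\mathbb ED_i,\qquad\sum_iD_i\le C(R_1^3\log|\mathcal F|+W)\ \text{ surely}.$$
Unrolling the first inequality and summing gives $\mathbb E\sum_i\Phi_i\le C(R_1^3\log|\mathcal F|+W)$.

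Outside $\mathsf{Rescue}$, we have $c_t\le(1+\Psi^4)G_i^2\le(1+\Psi^4)(R_2^2+\Phi_i)$. Adding the costs of the rescues yields
$$\mathbb E\sum_t(c_t-C)_+\le C(R_1^3\log|\mathcal F|+W).$$
Now $b$ is a constant, so $n\le C\sqrt{\log|\mathcal F|}$ and $CR_1^3\log|\mathcal F|\le\exp(C'\sqrt{\log|\mathcal F|})$ for a constant $C'$. This proves the main inequality.

Statement 1 is the case $W=0$. For statement 2, note that $c_0,\dots,c_{T-1}$ depend only on the disturbances $w_{-1},\dots,w_{T-2}$. Set the later disturbances to zero, apply the main inequality, and take expectations. ∎

### B.3 General $\kappa$

Choose $\kappa$ inputs at a time, and use only the observations $y_{\kappa t}$. The sampled state $\bar x_t=x_{\kappa t}$ follows a linear system with
$$\bar A=A^\kappa,\qquad\bar B=[A^{\kappa-1}B,\dots,B],\qquad\bar w_t=\sum_{i<\kappa}A^{\kappa-1-i}w_{\kappa t+i},\qquad \bar w_{-1}=w_{-1}.$$
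This system satisfies Assumption 2.3 with $\bar\kappa=1$ and $\bar\Psi=\kappa\Psi^\kappa$. Run Algorithm 1 on it.

Let $\omega_t=\max_{i<\kappa}\|w_{\kappa t+i}\|$. Since $\|\bar w_t\|\le\kappa\Psi^{\kappa-1}\omega_t$, the inequality $\|\bar w_t\|>\bar\Psi$ implies $\omega_t>\Psi$. Hence $\bar W\le CW$.

Each of the $\kappa$ original costs in group $t$ is at most $C(\bar c_t+\omega_t^2)$, and $\omega_t^2\le\Psi^2+\omega_t^4\mathbf 1\{\omega_t>\Psi\}$. The theorem for the sampled system therefore implies the theorem for the original one, with a larger constant. ∎

## Appendix C: Omitted Details in Section 5

Partition $\mathbb Z$ into *cells*: the set $\{0\}$, the sets $\{2^j,\dots,2^{j+1}-1\}$ for $j\ge0$, and their images under $a\mapsto-1-a$. Every cell size is a power of two. For real $x$, let $Z(x)$ be the cell containing $\lfloor x\rfloor$, and let $\operatorname{frac}(x)=x-\lfloor x\rfloor$.

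If $x$ and $x'$ have the same cell and the same fractional part, then $|x'|\le2|x|$. In both constructions below, all decoders agree on the cell and the fractional part, so Assumption 2.2 holds with $L=2$.

### C.1 Controllers That See Only the Cell

Call a controller *blind* if $u_t$ depends only on $Z(x_0),\dots,Z(x_t)$ and its own randomness.

**Lemma C.1.** In (8), let the disturbances be independent and uniform on $\{0,\dots,\rho-1\}$. Every blind controller satisfies $\Pr(|x_k|\le2^k)\le2\,(0.6)^k$.

*Proof.* Condition on the controller's randomness. Since $\operatorname{frac}(x_{t+1})=\operatorname{frac}(\rho\operatorname{frac}(x_t)+u_t)$, the fractional parts are determined by the inputs. Moreover,
$$\lfloor x_{t+1}\rfloor=\rho\lfloor x_t\rfloor+w_t+\lfloor\rho\operatorname{frac}(x_t)+u_t\rfloor .$$

We claim that, given the cells up to time $t$, the integer $\lfloor x_t\rfloor$ is uniform on an interval of $S_t$ integers, with $S_0=1$. If this holds at time $t$, the display shows that $\lfloor x_{t+1}\rfloor$ is uniform on an interval $J$ of $\rho S_t$ integers. Revealing its cell $Z$ replaces $J$ by the interval $J\cap Z$, which proves the claim.

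Put $\pi_Z=|J\cap Z|/|J|$. List the nonnegative cells meeting $J$ from right to left. The first two contribute at most $1$ each to $\sum_Z\sqrt{\pi_Z}$, and so does $\{0\}$. If there is a third cell, the second lies inside $J$, so the later cells other than $\{0\}$ have sizes at most $|J|/2,|J|/4,\dots$.

These cells therefore contribute at most $3+\sum_{i\ge1}2^{-i/2}<6$. The same holds for the negative cells. Hence
$$\mathbb E[S_{t+1}^{-1/2}\mid\text{cells up to }t]=(\rho S_t)^{-1/2}\sum_Z\sqrt{\pi_Z}\le\tfrac38S_t^{-1/2}.$$
Finally,
$$\Pr(|x_k|\le2^k)\le\mathbb E\min\{1,2^{k+2}/S_k\}\le2^{k/2+1}(3/8)^k\le2\,(0.6)^k.\qquad∎$$

### C.2 Proof of Theorem 5.1

Identify the field with $2^k$ elements with $\{0,\dots,2^k-1\}$. A *key* is a polynomial $\varphi$ of degree less than $k$ over this field, so there are $2^{k^2}$ keys.

Under key $\varphi$, state $x$ draws a uniform field element $\vartheta$, called its *tag*, and emits
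$$y=\Big(Z(x),\ \operatorname{frac}(x),\ \vartheta,\ \big(\lfloor x\rfloor-\min Z(x)+\varphi(\vartheta)\big)\bmod|Z(x)|\Big).$$
The class $\mathcal F$ consists of the corresponding decoders
$$f_\varphi(Z,\phi,\vartheta,a)=\min Z+\big((a-\varphi(\vartheta))\bmod|Z|\big)+\phi .$$

Draw the key uniformly, and draw the disturbances as in Lemma C.1. The tags $\vartheta_0,\dots,\vartheta_{k-1}$ are distinct except with probability at most $k^2/2^{k+1}$. Condition on any distinct values of the tags. The values $\varphi(\vartheta_t)$ are then independent and uniform.

If $|x_t|\le2^k$, then $|Z(x_t)|$ divides $2^k$. In that case the last coordinate of $y_t$ is uniform, even given $x_t$ and the entire past.

A blind controller can compute $\operatorname{frac}(x_t)$ and draw this last coordinate itself. It can therefore simulate the learner exactly, up to time $k$ or until the state first leaves $[-2^k,2^k]$. By Lemma C.1, for $k\ge10$,
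$$\Pr\Big(\max_{t\le k}|x_t|\le2^k\Big)\le2\,(0.6)^k+k^2/2^{k+1}\le0.1 .$$
By averaging, the same bound holds for some fixed key and disturbance sequence. ∎

### C.3 Proof of Theorem 5.2

For $a\in\{0,\dots,\rho-1\}^k$ and $0\le t\le k$, put $N_t(a)=\sum_{s<t}\rho^{t-1-s}a_s$. Observations are triples $(t,Z,\beta)$, where $Z$ is a cell and $\beta\in\mathbb R$. Let $\mathcal F$ consist of the decoders
$$f_a(t,Z,\beta)=\begin{cases}N_t(a)+\beta,&\text{if }\lfloor N_t(a)+\beta\rfloor\in Z,\\ \min Z+\operatorname{frac}(\beta),&\text{otherwise.}\end{cases}$$
Then $|\mathcal F|\le\rho^k=2^{10k}$.

Fix a deterministic learner. For each $a$, define a run as follows. Start with $\beta_0=0$, and at time $t$ show the learner $y_t=(t,Z(x_t),\beta_t)$. After it plays $u_t$, use a fixed rule to choose $\epsilon_t\in[0,1)$ so that
$$\beta_{t+1}=\rho\beta_t+u_t+\epsilon_t$$
has a fractional part different from those of $\beta_0,\dots,\beta_t$. Set $w_t=a_t+\epsilon_t$. By induction, $x_t=N_t(a)+\beta_t$, so $f_a(y_t)=x_t$.

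The quantity $u_t+\epsilon_t$ depends only on the cells seen so far. It is thus the input of a blind controller facing the disturbances $a_t$. By Lemma C.1, some $a$ gives $|x_k|>2^k$.

Fix this $a$ and the disturbances of its run. The states $x_0,\dots,x_k$ have distinct fractional parts, so they are distinct. We can therefore define a kernel under which each $x_t$ emits $y_t$, while every other state $x$ emits $(0,Z(x),x)$. The decoder $f_a$ is correct for this kernel. On this instance, the deterministic learner reproduces the run, and $|x_k|>2^k$. ∎
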